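\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\con}{con}

\title{\bf Crypto-Continuity Without Prox-Regularity:\\
Minty's Theorem for Submonotone Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minty's theorem makes the graph of a maximal monotone mapping a manifold,
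and prox-regularity carries that over to many subgradient mappings. In
stability theory this manifold property, called crypto-continuity, turns
uniqueness of solutions into existence. But Minty's coordinates tolerate
only a second-order violation of monotonicity, and they break down when the
data in a problem are merely $\mathcal C^1$.

It is shown here that first order is enough in finite dimensions. A mapping
with locally closed graph that violates monotonicity only by a locally
uniform $o(|x-x'|)$ is crypto-continuous if and only if it is locally
maximal among such mappings. No rate is imposed on the error, and parameters
are allowed. In consequence, the graph of the stationary point mapping in
convex-composite optimization with $\mathcal C^1$ data is a topological
manifold under the basic constraint qualification, whether or not
multipliers are unique. Among locally Lipschitz continuous functions, a
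parametric form of crypto-continuity turns out to characterize the
lower-$\mathcal C^1$ ones.
\end{abstract}

\section{Introduction}

Stability of a solution involves three things. Nearby problems should have
a nearby solution, they should have only one, and it should move
continuously with the data. Tests based on derivatives compare solutions
that are already known to exist, so they speak most directly to the second
and third of these. Existence has to come from elsewhere, and often it comes
from topology.

The simplest illustration is the equation $\nabla f_0(x)=v$ for a
$\mathcal C^1$ function $f_0$ on $\R^n$. The pairs $(x,v)$ that satisfy it
form an $n$-dimensional manifold with $x$ as coordinate. If there is locally
at most one $x$ for each $v$, Brouwer's invariance of domain says that there
is exactly one and that it depends continuously on $v$.

Constraints and nonsmooth terms complicate the picture. Consider the problems
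\begin{equation}\label{prob}
 \text{minimize }\ \phi(x,u)-v\cdot x\ \text{ in $x$, \ where }\
 \phi(x,u)=f_0(x)+g(F(x)+u),
\end{equation}
with $g$ closed proper convex on $\R^m$, and their stationary point mapping
\begin{equation}\label{M}
 M(v,u)=\{\,x\mid v\in\partial_x\phi(x,u)\,\}.
\end{equation}
Subgradients are understood throughout in the general sense of \cite{VA}.
Many vectors $v$ can now go with the same $(x,u)$, so coordinates for the
graph have to be sought anew.

The classical remedy is Minty's \cite{Minty}. For a maximal monotone mapping
$T$ and $t>0$, the correspondence $(x,v)\mapsto x+tv$ is a homeomorphism from
$\gph T$ onto $\R^n$. For small $t$ the same coordinates work locally if
monotonicity is relaxed to
\begin{equation}\label{hypo}
 (v-v')\cdot(x-x')\ \ge\ -r|x-x'|^2 .
\end{equation}
That way Rockafellar \cite{Rock85} covered the subgradient mappings of
lower-$\mathcal C^2$ functions, and Poliquin and Rockafellar \cite{ProxReg}
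those of prox-regular functions.

Benko and Rockafellar \cite{BR} observed that only the topological part of
these results is needed for removing the inner semicontinuity assumption
from Kummer's inverse function theorem \cite{Kummer}, and they based their
criteria for primal-dual stability on that. We state their concept for
mappings $T:\R^n\times\R^d\rightrightarrows\R^n$ of a variable $x$ and a
parameter $p$, with $d=0$ allowed, and add a version that respects the
parameter. Fix $\bar z=(\bar x,\bar p,\bar v)\in\gph T$.

\begin{definition}[crypto-continuity \cite{BR}]
The mapping $T$ is crypto-continuous at $\bar z$ if some neighborhood of
$\bar z$ in $\gph T$ is homeomorphic to an open subset of $\R^n\times\R^d$.
It is crypto-continuous over $p$ if the homeomorphism can be taken in the
form $(x,p,v)\mapsto(s,p)$.
\end{definition}

The concept is purely topological, yet the known route to it through
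(\ref{hypo}) is of second order. That route is closed in (\ref{prob}) when
$f_0$ and $F$ are only $\mathcal C^1$. Take for instance
$f(x)=|x|+\int_0^xW$ on $\R$, with $W$ continuous and nowhere differentiable.
Near $(0,1+W(0))$, neither $x$ nor any $x+tv$ is one-to-one on
$\gph\partial f$. In this example one could just subtract $W$. In higher
dimensions, though, kinks can lie along curved surfaces that are only
$\mathcal C^1$, and those surfaces can meet in degenerate ways or be dense.

Our aim is to determine what becomes of Minty's theorem when (\ref{hypo}) is
replaced by its first-order counterpart. By a \emph{modulus} we mean a
continuous nondecreasing function $\omega$ on $[0,\infty)$ with
$\omega(0)=0$.

\begin{definition}[submonotonicity and its maximality]\label{defsub}
The mapping $T$ is submonotone around $\bar z$ if there are a compact
neighborhood $\mathcal W$ of $\bar z$ and a modulus $\omega$ such that
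$\mathcal W\cap\gph T$ is closed and
\begin{equation}\label{sub}
 (v-v')\cdot(x-x')\ \ge\ -\omega(|x-x'|)\,|x-x'|
 \quad\text{for }(x,p,v),\,(x',p,v')\in\mathcal W\cap\gph T .
\end{equation}
It is maximal at $\bar z$ if every mapping that is submonotone around
$\bar z$, and whose graph includes $\gph T$ near $\bar z$, has the same
graph as $T$ near $\bar z$.
\end{definition}

Inequality (\ref{sub}) goes back to Spingarn \cite{Spingarn}, who called it
strict submonotonicity. He proved that a locally Lipschitz continuous
function has Clarke subgradients satisfying it locally if and only if the
function is \emph{lower-$\mathcal C^1$}, meaning that it is locally the
maximum of a compactly indexed family of $\mathcal C^1$ functions
\cite[10.29]{VA}. The same inequality underlies approximate convexity
\cite{NLT} and subsmoothness of sets \cite{ADT}. Our main result, to be proved
in Section 3, says that the topological content of Minty's theorem survives
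under it.

\begin{theorem}[Minty's theorem for submonotone mappings]\label{main}
For a mapping $T$ that is submonotone around $\bar z$, the following are
equivalent:

{\rm(a)} $T$ is maximal at $\bar z$;

{\rm(b)} $T$ is crypto-continuous at $\bar z$;

{\rm(c)} $T$ is crypto-continuous over $p$ at $\bar z$.

\noindent
Moreover, the graph of every such $T$ is contained near $\bar z$ in the graph
of a submonotone mapping that has these properties.
\end{theorem}

The consequence for stability involves the strict graphical derivative
$D_*T$ of \cite[9.53]{VA}.

\begin{corollary}[stability from uniqueness]\label{stab}
Let $T$ be submonotone around $\bar z$ and maximal there, and let
$S(v,p)=\{\,x\mid v\in T(x,p)\,\}$.

{\rm(a)} If $\bar x$ has a neighborhood containing at most one point of
$S(v,p)$ for each $(v,p)$ near $(\bar v,\bar p)$, then $S$ has a
single-valued continuous localization at $(\bar v,\bar p)$ for $\bar x$.

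{\rm(b)} $S$ has a single-valued Lipschitz continuous localization there if
and only if
\begin{equation}\label{crit}
 0\in D_*T(\bar x,\bar p\,|\,\bar v)(x',0)\quad\Longrightarrow\quad x'=0 .
\end{equation}
\end{corollary}

Section 4 shows that maximality comes for free in the standard models of
optimization.

\begin{theorem}[composite optimization with $\mathcal C^1$ data]\label{comp}
Let $\phi(x,p)=f_0(x,p)+g(F(x,p))$, where $f_0$, $F$, $\nabla_xf_0$ and
$\nabla_xF$ are continuous in $(x,p)$, and let
$\bar v\in\partial_x\phi(\bar x,\bar p)$. Suppose either that $g$ is
lower-$\mathcal C^1$ on $\R^m$, or that $g$ is closed proper convex and the
basic constraint qualification holds:
\begin{equation}\label{cq}
 y\in N_{\dom g}(F(\bar x,\bar p)),\quad\nabla_xF(\bar x,\bar p)^*y=0
 \quad\Longrightarrow\quad y=0 .
\end{equation}
Then $\partial_x\phi$ is submonotone around $(\bar x,\bar p,\bar v)$ and
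crypto-continuous over $p$ there.
\end{theorem}

In particular the graph of $M$ in (\ref{M}) is an $(n+m)$-dimensional manifold
around any of its points where (\ref{cq}) holds. Neither local optimality nor
uniqueness of multipliers is required. Crypto-continuity of $M$ was left
undecided in \cite[proof of Theorem 3.1]{BR} even for $\mathcal C^2$ data,
although in that case it could be reached through Minty's coordinates.

There is also a converse, according to which submonotonicity is the right
hypothesis.

\begin{theorem}[topological characterization of lower-$\mathcal C^1$
functions]\label{conv}
For a locally Lipschitz continuous function $g$ on $\R^m$, the following are
equivalent:

{\rm(a)} $g$ is lower-$\mathcal C^1$;

{\rm(b)} for every $n$ and every $\mathcal C^1$ mapping $F:\R^n\to\R^m$, the
function $\phi(x,u)=g(F(x)+u)$ has $\partial_x\phi$ crypto-continuous over
$u$ at every point of its graph;

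{\rm(c)} the same holds just for $n=1$ and linear $F$.
\end{theorem}

Some hypothesis is certainly needed, since Clarke subgradient graphs of
Lipschitz continuous functions typically have interior points \cite{BW}. For
semialgebraic functions the subgradient graphs are known to be
$n$-dimensional \cite{DIL}, but they need not be manifolds. Kojima and
Hirabayashi \cite{KH} obtained a manifold of stationary points for
one-parameter families of nonlinear programs, using second derivatives and a
regular value assumption. Recent work on strong regularity
\cite{GO,MaSun,OM} likewise stays within prox-regularity. We know of no
earlier manifold theorem under (\ref{sub}).

The difficulty in the proof is the following. For small $t$, the Minty
coordinate $x+tv$ determines $v$ up to an error of the order of $\omega(t)$.
That suggests correcting it at the successive scales $t=2^{-j}$, as in
Reifenberg's topological disk theorem \cite{Reif}. But $\sum_j\omega(2^{-j})$
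may diverge, and then nothing makes the corrections converge.

We get around this in Section 2 by comparing two scales that are arbitrarily
far apart, with bounds that do not deteriorate with the number of scales
between them. The convex hulls of the values of $T$ on concentric balls are
nested, so they can change appreciably only a bounded number of times.
Between the changes, $T$ resembles the subgradient mapping of a support
function, for which the change of scale can be written down exactly. The
device of counting exceptional scales through a monotone quantity is borrowed
from quantitative stratification \cite{CN}. It depends on finite
dimensionality, and the coordinates it leads to are claimed only to be
continuous.

\section{Comparing Minty coordinates at distant scales}

In this section it is convenient to absorb the parameter into the variable.
We put $N=n+d$, regard $\R^n$ as the subspace $\R^n\times\{0\}$ of $\R^N$, and
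let $x$, $y$, $s$ range over $\R^N$ while $v$ stays in $\R^n$. The closed unit
ball of $\R^n$ is $\B$, and $B(s,r)$ is a closed ball in $\R^N$. The nearest
point projection onto a closed convex set $C$ is $P_C$. The \emph{width} of a
compact set $C$ in the direction of a unit vector $e$ is
$\max\{e\cdot(v-v')\mid v,v'\in C\}$.

\begin{theorem}[change of scale]\label{key}
For every $\eps\in(0,1)$ there are $\eta>0$ and $L\ge1$, depending only on
$\eps$ and $n$, with the following property. Let $0<\tau<1$, and let
$G\subset\R^N\times\frac12\B$ be a nonempty closed set such that
\begin{equation}\label{eta}
 (v-v')\cdot(x-x')\ge-\eta\,(|x-x'|+\tau)
 \quad\text{for }(x,v),(x',v')\in G\text{ with }|x-x'|\le100 .
\end{equation}
Then there is a homeomorphism $H$ of $\R^N$ onto itself such that

{\rm(a)} $H(s)-s\in\B$ for all $s$;

{\rm(b)} $H$ is Lipschitz continuous with constant $L/\tau$;

{\rm(c)} $|H(x+\tau v)-(x+v)|\le\eps$ for all $(x,v)\in G$.
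\end{theorem}

The essential feature is that $\eta$ and $L$ are independent of $\tau$.

\begin{proof}
We obtain $H$ as the flow, from time $\tau$ to time $1$, of a vector field
whose trajectories shadow the lines $t\mapsto x+tv$.

Let $\sigma=\eps^2/(68(n+1))$. Positive numbers
$1=\delta_{-1}>\delta_0>\dots>\delta_n>\eta$ will be chosen in that order. For
$k=0,\dots,n$ put
\begin{equation}\label{const}
 A_k=4/\delta_{k-1},\qquad \beta_k=\sigma/A_k,\qquad
 \kappa_k=203A_k\delta_k,\qquad\text{and let }\theta=\delta_n,\quad
 \mu=\eta^{1/4}.
\end{equation}
From the start we take $\delta_k$ so small that $7\sqrt n\,A_k\kappa_k\le1$,
and $\eta$ so small that $\mu\le\frac14$. One more smallness condition on each
of them will be imposed in Step 7.

\medskip\noindent\emph{Step 1: a finite list of models.}
Write a $k$-dimensional plane in $\R^n$ as $\Pi=u+V$, with $V$ a subspace and
$u\perp V$. Measure the distance between two such planes by
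$\|P_V-P_{V'}\|+|u-u'|$. Fix a maximal $\frac12\delta_k$-separated family
$\mathcal P_k$ of $k$-planes with $|u|\le1$.

For each $\Pi\in\mathcal P_k$ fix finitely many nonempty compact convex sets
$C\subset\Pi\cap\B$ such that every nonempty compact convex
$K\subset\Pi\cap\frac34\B$ has $K\subset C\subset K+\frac12\beta_k\B$ for one
of them. By compactness in the Hausdorff metric, their number can be bounded
in terms of $\beta_k$ and $n$. Those of the sets $C$ that have width at least
$2/A_k$ in every direction in $V$ will be called \emph{$k$-models}. (For $k=0$
there is no width condition.) When one $k$-model is under discussion, we write
$\Pi=u+V$ for its plane and drop the subscript from $\delta_k$, $A_k$,
$\beta_k$, $\kappa_k$. Its thickening is the convex set
$$
 \widehat C=\{\,v\in\R^n\mid P_\Pi v\in C,\ |v-P_\Pi v|\le\delta\,\}.
$$

Let $K(y,r)=\con\{\,v\mid(x,v)\in G,\ |x-y|\le r\,\}$, a compact set that may
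be empty. Define
\begin{align*}
 D_C(s)&=\inf\{\,|x-s|\mid(x,v)\in G,\ v\notin\widehat C\,\},\\
 r_C(y)&=\inf\{\,r\ge0\mid C\subset P_\Pi K(y,r)+\beta\B\,\},\\
 R_C(s)&=\inf\nolimits_y\{\,|s-y|+r_C(y)/\theta\,\}.
\end{align*}
Each of these functions is either $1$-Lipschitz or identically $\infty$. The
second infimum is attained when finite, so that
\begin{equation}\label{wit}
 \text{for each unit $e\in V$ there is $(x,v)\in G$ with }
 |x-y|\le r_C(y),\quad e\cdot v\ge\max_{w\in C}e\cdot w-\beta .
\end{equation}

With $[a]=\min\{1,\max\{0,a\}\}$, assign to $C$ the weight
\begin{equation}\label{chi}
 \chi_C(s,t)=\big[\,D_C(s)/t-30\,\big]\,\big[\,3-R_C(s)/t\,\big],
 \qquad(s,t)\in\R^N\times[\tau,1].
\end{equation}
Say that $C$ is \emph{active} on the relatively open set where $\chi_C>0$. At
such $(s,t)$, every $(x,v)\in G$ with $x\in B(s,30t)$ has $v\in\widehat C$.
There is also an \emph{anchor}, by which we mean a point $y_0$ with
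\begin{equation}\label{anchor}
 |y_0-s|<3t,\qquad r_C(y_0)<3\theta t .
\end{equation}
Finally we add a \emph{void model}, with weight $[D(s)/t-30]$ for
$D(s)=\inf\{|x-s|\mid(x,v)\in G\}$.

\medskip\noindent\emph{Step 2: the vector field of a model.}
Let the $k$-model $C$ be active at $(s,t)$. If $(x,v),(x',v')\in G$ with
$x,x'\in B(s,30t)$, then $v-v'$ lies within $2\delta$ of $V$, so (\ref{eta})
gives $P_V(v-v')\cdot(x-x')\ge-200\delta t$. Since $|v-v'|\le1$, it follows for
any $y,y'$ that
\begin{equation}\label{basic}
 (v'-v)\cdot P_V(y-y')\ \le\ |x-y|+|x'-y'|+200\,\delta t .
\end{equation}

We claim that, for an anchor $y_0$,
\begin{equation}\label{spine}
 |P_V(y-y_0)|\ \le\ A\,r_C(y)+\kappa t\qquad\text{for all }y\in B(s,20t).
\end{equation}
This is trivial if the left side vanishes, or if $r_C(y)>10t$, because
$A\ge4$. Otherwise let $e$ be the direction of $P_V(y-y_0)$. Apply (\ref{wit})
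at $y$ with $-e$ to get $(x,v)$, and at $y_0$ with $e$ to get $(x',v')$. Then
$e\cdot(v'-v)\ge2/A-2\beta\ge1/A$, and (\ref{spine}) follows from
(\ref{basic}) with $y'=y_0$, since $\theta\le\delta$.

Thus the points where $r_C$ is small have nearly the same projection onto $V$.
We need a version of that projection which is exactly constant along $V$.
Let $Q=I-P_V$ on $\R^N$, fix an orthonormal basis $e_1,\dots,e_k$ of $V$, and
define $c(s,t)=\sum_ic_i(s,t)e_i$ by
$$
 c_i(s,t)=\min_{y\in B(s,20t)}
 \big\{\,e_i\cdot y+2A\,r_C(y)+\kappa\,|Qy-(Qs-tu)|\,\big\}.
$$
At $y_0$ the expression in braces is at most $e_i\cdot y_0+5\kappa t$. By
(\ref{spine}) it is everywhere at least
$e_i\cdot y_0-\kappa t+A\,r_C(y)+\kappa|Qy-(Qs-tu)|$. Therefore
\begin{equation}\label{center}
 |c(s,t)-P_Vy_0|\le5\sqrt n\,\kappa t ,
\end{equation}
and every minimizer $y$ has $A\,r_C(y)+\kappa|Qy-(Qs-tu)|\le6\kappa t$. The
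latter gives $|Q(y-s)|\le7t$ and, by (\ref{spine}),
$|P_V(y-s)|\le7\kappa t+3t\le4t$. Hence all minimizers lie in $B(s,11t)$.

At active points $(s',t')$ close to $(s,t)$, the minimum can therefore be
taken over the fixed ball $B(s,15t)$. So locally $c$ is a function of $Qs-tu$
alone, and as such it is Lipschitz continuous with constant
$\sqrt n\,\kappa\le1$. On the set where $C$ is active, define
\begin{equation}\label{wC}
 w_C(s,t)=P_C\Big(\frac{s-c(s,t)}{t}\Big).
\end{equation}
This field is continuous and locally $(2/t)$-Lipschitz in $s$. Its key
property is that
\begin{equation}\label{line}
 w_C\text{ is constant along every solution of }\dot s=w_C(s,t).
\end{equation}
Indeed, let $w=w_C(s,t)$ and $s'=s+(t'-t)w$ with $t'$ near $t$. Because
$Qw=u$, we have $Qs'-t'u=Qs-tu$, so $c$ is unchanged. Then
$(s'-c)/t'=w+(t/t')\big((s-c)/t-w\big)$, and this again projects onto $w$.
The line is thus a solution, and solutions are unique. The void model gets the
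field $0$, for which (\ref{line}) is trivial.

\medskip\noindent\emph{Step 3: a vector field for the remaining scales.}
There is a field $w_*:\R^N\times[\tau,1]\to\frac12\B$, piecewise constant in
$t$ and $(2/t)$-Lipschitz in $s$, such that
\begin{equation}\label{base}
 |w_*(s,t)-v|\ \le\ |s-x-tv|/t+6\mu\qquad\text{for all }(x,v)\in G .
\end{equation}
To see this, fix $t$, and for two points of $G$ let
$q=|(x+tv)-(x'+tv')|/t$. If $q\le1$, then $|x-x'|\le2t$ and (\ref{eta}) gives
$|v-v'|^2\le q|v-v'|+3\eta$. Hence $|v-v'|\le q+2\mu^2$, and that is trivially
true for $q>1$ as well.

Take a maximal subset of $G$ on which the points $x+tv$ are
$\mu t$-separated. On it, $v$ is a Lipschitz continuous function of $x+tv$
with constant $(1+2\mu)/t$. Extend that function to $\R^N$ by Kirszbraun's
theorem \cite[9.58]{VA} and project it onto $\frac12\B$. The resulting $w$ has
$|w(x+tv)-v|\le3\mu$ on all of $G$. Since $|w(s)-v|\le1$, this implies
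$|w(s)-v|\le|s-x-tv|/t+5\mu$. The same $w$ then satisfies (\ref{base}) at all
times in $[(1-\mu)t,t]$, and finitely many such intervals cover $[\tau,1]$.

\medskip\noindent\emph{Step 4: the flow.}
List all the models in order of decreasing dimension, with the void model
last. Let their weights and fields be $\chi_j$ and $w_j$ for $j=1,\dots,J$.
Put
$$
 w^0=w_*,\qquad w^j=(1-\chi_j)\,w^{j-1}+\chi_jw_j,\qquad w=w^J,
$$
where $\chi_jw_j$ is taken to be $0$ when $\chi_j=0$. Then
\begin{equation}\label{mix}
 w=\lambda_*w_*+\sum\nolimits_j\lambda_jw_j,\qquad
 \lambda_j=\chi_j\prod\nolimits_{i>j}(1-\chi_i),\qquad
 \lambda_*=\prod\nolimits_i(1-\chi_i),
\end{equation}
is a convex combination in which models of lower dimension take precedence.
It has values in $\B$, is piecewise continuous in $t$, and is Lipschitz
continuous in $s$ with constant $L_0/t$ for $L_0=2+6J$. Let $H$ take $s(\tau)$
to $s(1)$ along the solutions of $\dot s=w(s,t)$. It is a homeomorphism of
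$\R^N$ that satisfies (a).

\medskip\noindent\emph{Step 5: the Lipschitz bound.}
Fix a trajectory $s(\cdot)$. If $\rho$ is a $1$-Lipschitz function and
$m\ge2$, then $\rho(s(t))-mt$ is strictly decreasing. Moreover, if
$m<\rho(s(t))/t<m+1$ at two times $t<t'$, then $mt'<(m+1)t+(t'-t)$, so
$t'<2t$. Hence the expression inside each bracket in the weights equals $0$ at
most once and equals $1$ at most once. Call these times the \emph{switching
times} of the model in question. They cut $(\tau,1)$ into at most $4J+1$ open
intervals, of three kinds:

\smallskip
(i) some bracket lies strictly between $0$ and $1$, in which case the ratio
of the endpoints is at most $2$;

(ii) all brackets are $0$ or $1$ and some weight is $1$, in which case $w$
agrees with a single $w_j$ on a neighborhood of that part of the trajectory;

(iii) all brackets are $0$ or $1$ and all weights are $0$.

\smallskip
We show that the ratio of the endpoints is also bounded in case (iii). Write
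$K(r)=K(s(\tau),r)$, and note that $|s(t)-s(\tau)|\le t$. If $K(32t)$ is
empty, the void model has weight $1$ at time $t$. Suppose instead that
\begin{equation}\label{calm}
 \emptyset\ne K(32t)\subset K(\theta t)+\tfrac12\beta_n\B .
\end{equation}
Take the least $k$ such that $K=K(32t)$ lies within $\frac12\delta_k$ of a
$k$-plane. Then $K$ lies within $\delta_k$ of some $\Pi\in\mathcal P_k$, and
one of the sets chosen in Step 1 has
$P_\Pi K\subset C\subset P_\Pi K+\frac12\beta_k\B$. This $C$ is a model.
Otherwise $K$ would lie within
$\frac14\delta_{k-1}+\delta_k\le\frac12\delta_{k-1}$ of a $(k-1)$-plane. Now
$K\subset\widehat C$ gives $D_C(s(t))\ge31t$, while (\ref{calm}) gives
$r_C(s(\tau))\le\theta t$ and so $R_C(s(t))\le2t$. Thus $C$ has weight $1$.

Throughout an interval of kind (iii), therefore, $K(32t)$ is nonempty and
(\ref{calm}) fails. If the interval contains the times $t_i=(32/\theta)^it_0$
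for $i=0,\dots,l$, the nested sets $K(32t_i)$ are pairwise more than
$\frac12\beta_n$ apart in the Hausdorff metric. That bounds $l$ in terms of
$\beta_n$ and $n$. In summary,
\begin{equation}\label{Lam}
 \text{the intervals of kinds (i) and (iii) have total measure at most
 $\Lambda$ for $dt/t$,}
\end{equation}
where $\Lambda$ depends only on $n$, $\sigma$ and $\delta_0,\dots,\delta_n$.

By Gronwall's inequality, the flow over any $[t,t']$ is Lipschitz continuous
with constant $(t'/t)^{L_0}$. If $[t,t']$ lies in an interval of kind (ii),
then by (\ref{line}) the flow has the form $s\mapsto s+(t'-t)w_j(s,t)$ near
$s(t)$, with local constant $2t'/t$. Use the second estimate on compact
subintervals that exhaust the intervals of kind (ii) up to total measure $1$,
and use the first estimate elsewhere. This shows that $H$ is Lipschitz
continuous near $s(\tau)$ with constant $L/\tau$ for
$L=2^{4J+1}e^{L_0(\Lambda+1)}$. Since $s(\tau)$ was arbitrary, (b) holds.

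\medskip\noindent\emph{Step 6: the error made by a model.}
Fix $(x^*,v^*)\in G$ and follow the trajectory with $s(\tau)=x^*+\tau v^*$.
The vector $a(t)=(s(t)-x^*)/t$ is an average of vectors in $\B$, so it lies in
$\B$. In particular, the void model is never active along this trajectory.

Suppose that some $k$-model is active at some time, and let $t_k$ be the
infimum of such times. We prove two facts.

\smallskip
(I) The number of $k$-models that are ever active along the trajectory is
bounded in terms of $n$, $A_k$ and $\beta_k$, independently of $\delta_k$.

(II) Whenever a $k$-model $C$ is active, the quantity
$E_C(t)=(w_C-a)\cdot(w_C-v^*)$, with $w_C=w_C(s(t),t)$, satisfies
\begin{equation}\label{err}
 tE_C(t)\ \le\ 32\,\sigma t_k+11\sqrt n\,\kappa_k\,t .
\end{equation}

Choose a $k$-model $C^\circ$, with plane $u^\circ+V^\circ$, that is active at
a time not exceeding $\frac32t_k$, and let $K^\circ=K(x^*,8t_k)$. By
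(\ref{wit}) at an anchor, $K^\circ$ has width at least $1/A$ in every direction
in $V^\circ$. So $P_{V^\circ}(K^\circ-K^\circ)$ contains the ball of radius
$1/A$ about $0$ in $V^\circ$.

If $C$ is any $k$-model that is active at a time $t$, then $t\ge t_k$, and
hence $K^\circ\subset\widehat C$. Thus $K^\circ-K^\circ$ lies within $2\delta$
of both $V$ and $V^\circ$. Every unit vector in $V^\circ$ is therefore within
$4A\delta$ of $V$. Because the dimensions agree,
$\|P_V-P_{V^\circ}\|\le4A\delta$. Since $v^*$ lies within $\delta$ of both
planes, also $|u-u^\circ|\le2\delta+2A\delta$. The plane of $C$ is thus within
$8A\delta$ of the plane of $C^\circ$. As $\mathcal P_k$ is
$\frac12\delta$-separated in a normed space of dimension $n^2+n$, there are at
most $(1+32A)^{n^2+n}$ such planes. This proves (I). It also shows that
\begin{equation}\label{wide}
 K^\circ\text{ has width at least }\frac{1-4A\delta}{A}-4A\delta\ge\frac1{2A}
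 \text{ in every direction in }V .
\end{equation}

For (II), note that $P_\Pi v^*\in C$, and let $z=w_C-P_\Pi v^*$. Then $z\in V$
and $|z|\le2$. The projection in (\ref{wC}) gives $(tw_C-s+c)\cdot z\le0$. Take
an anchor $y_0$ at time $t$ and put $b=P_V(x^*-y_0)$. From
$|v^*-P_\Pi v^*|\le\delta$ and (\ref{center}) we get
\begin{equation}\label{err1}
 tE_C\ \le\ (tw_C-s+x^*)\cdot z+2\delta t\ \le\ (x^*-c)\cdot z+2\delta t
 \ \le\ b\cdot z+10\sqrt n\,\kappa t+2\delta t .
\end{equation}
That suffices if $b=0$. Otherwise let $e=b/|b|$ and $m=\max_{w\in C}e\cdot w$,
and take $(x',v')$ from (\ref{wit}) at $y_0$. Inequality (\ref{basic}) with
$y=x^*$ and $y'=y_0$ yields
\begin{equation}\label{err2}
 |b|\,(m-\beta-e\cdot v)\le|x-x^*|+203\,\delta t
 \qquad\text{for }(x,v)\in G\text{ with }|x-x^*|\le8t_k .
\end{equation}
We use this twice. For $(x,v)=(x^*,v^*)$ it gives
$$
 b\cdot z\le|b|(m-e\cdot v^*)\le\beta|b|+203\,\delta t .
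$$
By (\ref{wide}) and $K^\circ\subset\widehat C$, we can also choose $(x,v)$ with
$e\cdot v\le m-1/(2A)$. Since $\beta\le1/(4A)$, that gives
$|b|\le4A(8t_k+203\delta t)$, and so $\beta|b|\le32\sigma t_k+203\delta t$.
Inserting both bounds in (\ref{err1}) proves (\ref{err}), because
$408\delta\le\kappa$.

\medskip\noindent\emph{Step 7: summing the errors.}
We have $a(\tau)=v^*$ and $t\dot a=w-a$, while (c) asks for
$|a(1)-v^*|\le\eps$. Observe that
$$
 (w_C-a)\cdot(a-v^*)=E_C-|w_C-a|^2\le E_C ,
$$
and that by (\ref{base})
$$
 (w_*-a)\cdot(a-v^*)\le\big(|w_*-v^*|-|a-v^*|\big)\,|a-v^*|\le9\mu .
$$
The coefficient $\lambda_*$ vanishes on intervals of kind (ii). Hence
(\ref{mix}) and (\ref{Lam}) give
\begin{equation}\label{sum}
 \tfrac12|a(1)-v^*|^2\ \le\ 9\mu\Lambda+\sum_{k=0}^nI_k,\qquad
 I_k=\int_\tau^1\ \sum_{k\text{-models }C}\lambda_CE_C\ \frac{dt}t .
\end{equation}

If no $k$-model is ever active, $I_k=0$. Otherwise cut $[t_k,1]$ only at the
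switching times of the $k$-models that are ever active and of the models of
lower dimension. By (I), the number of pieces has a bound $\nu_k$ that depends
only on $n$, $\sigma$ and $\delta_0,\dots,\delta_{k-1}$. We claim that a piece
$(t',t'')$ contributes to $I_k$ at most
\begin{equation}\label{piece}
 32\,\sigma t_k\int_{t'}^{t''}\frac{dt}{t^2}+11\sqrt n\,\kappa_k .
\end{equation}
If $t''\le2t'$, this is immediate from (\ref{err}). If $t''>2t'$, the weights
of all the models just named are constantly $0$ or $1$ on the piece. Then
either $\lambda_C=0$ for every $k$-model, or $\lambda_C=1$ for one of them. In
the second case (\ref{line}) shows that
$tE_C=(tw_C-s+x^*)\cdot(w_C-v^*)$ is constant on the piece. Letting
$t\downarrow t'$ in (\ref{err}) bounds the constant by
$32\sigma t_k+11\sqrt n\,\kappa_kt'$, and (\ref{piece}) follows again.

Adding up the pieces gives $I_k\le32\sigma+11\sqrt n\,\nu_k\kappa_k$. Now choose
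each $\delta_k$ in turn so small that $11\sqrt n\,\nu_k\kappa_k\le\sigma$. That
determines $\Lambda$, and we choose $\eta$ last so that $9\mu\Lambda\le\sigma$.
The right side of (\ref{sum}) is then at most $34(n+1)\sigma=\frac12\eps^2$,
which proves (c).
\end{proof}

\section{General consequences for submonotone mappings}

We go back to writing $x\in\R^n$ and $p\in\R^d$ separately. The first result
is global. It concerns sets $G\subset\R^n\times\R^d\times\R^n$ that satisfy
\begin{equation}\label{joint}
 (v-v')\cdot(x-x')\ \ge\ -\Omega(|x-x'|)-\Xi(|p-p'|)
 \qquad\text{for }(x,p,v),(x',p',v')\in G,
\end{equation}
where $\Omega$ and $\Xi$ are moduli and $\Omega(r)/r\to0$ as $r\downarrow0$.

\begin{theorem}[global parameterization]\label{global}
Let $G$ be a nonempty closed set that satisfies {\rm(\ref{joint})} and on
which $v$ is bounded. Then there is a homeomorphism $(x,p,v)\mapsto(s,p)$ from
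$G$ onto a closed subset of $\R^n\times\R^d$. If $G$ is the graph of a mapping
whose values are everywhere nonempty and convex, that subset is all of
$\R^n\times\R^d$.
\end{theorem}

\begin{proof}
After rescaling we can assume that $|v|\le\frac12$ on $G$. Define
$\eps_0,\eps_1,\dots$ recursively by
$$
 \eps_j=2^{-j-1}/(L_0L_1\cdots L_{j-1}),
$$
where $\eta_j$ and $L_j$ now denote the constants that Theorem \ref{key}
provides for $\eps_j$. Only after that, choose $t_0>t_1>\cdots$ tending to $0$
with $\Omega(r)\le\eta_jr$ for $r\le100t_j$. Then choose $\gamma_j>0$ with
$\Xi(100/\gamma_j)\le\eta_jt_{j+1}$.

The set of pairs $((x/t_j,\gamma_jp),v)$ with $(x,p,v)\in G$ satisfies
(\ref{eta}) for $\eta=\eta_j$ and $\tau=t_{j+1}/t_j$. Apply Theorem \ref{key}
and undo the scaling. This produces a homeomorphism $H_j$ of $\R^n\times\R^d$
that preserves $p$, is Lipschitz continuous for fixed $p$ with constant
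$L_jt_j/t_{j+1}$, and satisfies
$$
 |H_j\circ m_{j+1}-m_j|\le\eps_jt_j\ \text{ on }G,\qquad
 \text{where }m_j(x,p,v)=(x+t_jv,\,p).
$$
For $i\le j$ let $\Psi_{ij}=H_i\circ\cdots\circ H_{j-1}\circ m_j$, so that
$\Psi_{ii}=m_i$. The ratios of the scales telescope:
$$
 |\Psi_{i,j+1}-\Psi_{ij}|\ \le\ L_i\cdots L_{j-1}\,(t_i/t_j)\,\eps_jt_j
 \ \le\ 2^{-j-1}t_i .
$$
Hence $\Psi_{ij}$ converges uniformly as $j\to\infty$ to a continuous mapping
$\Psi_i$ on $G$ that preserves $p$ and has
\begin{equation}\label{psi}
 |\Psi_i-m_i|\le2^{-i}t_i,\qquad
 \Psi_0=H_0\circ\cdots\circ H_{i-1}\circ\Psi_i .
\end{equation}

If $\Psi_0$ takes the same value at $(x,p,v)$ and $(x',p',v')$, then so does
every $\Psi_i$. It follows that $p=p'$ and
$|(x-x')+t_i(v-v')|\le2^{1-i}t_i$ for all $i$. Letting $i\to\infty$ gives first
$x=x'$ and then $v=v'$. Thus $\Psi_0$ is one-to-one. It stays within a bounded
distance of $(x,p)$, so preimages of compact sets are compact. It is therefore
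a homeomorphism onto a closed set.

Suppose finally that $G=\gph T$ with $T$ having nonempty convex values. For any
$(s,p)$, Kakutani's theorem gives a fixed point of $v\mapsto T(s-t_jv,p)$ in
$\frac12\B$. So each $m_j$ is onto, and with it each $\Psi_{0j}$. The range of
their uniform limit $\Psi_0$ is then dense as well as closed.
\end{proof}

To localize this we need an extension result. The argument is the familiar one
for monotone sets \cite{DF}, combined with the use of positive-definite kernels
as in the extension of H\"older continuous mappings \cite{Minty70}.

\begin{proposition}[submonotone extension]\label{ext}
Let $G_0\subset\R^n\times\R^d\times\R^n$ be nonempty and compact, and let the
inequality in {\rm(\ref{sub})} hold for all pairs of its points having the same
$p$. Then $G_0$ lies in a closed set $G$ that satisfies {\rm(\ref{joint})} and
is the graph of a bounded mapping with nonempty convex values.
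\end{proposition}

\begin{proof}
We can assume $|v|\le\frac12$ on $G_0$, and then $\omega\le1$. Put
$$
 \Omega(r)=4\sum_{i\in\mathbb Z}\omega(2^{i+1})\,2^i\big(1-e^{-r^2/4^i}\big).
$$
The $i$th term is at most $4\omega(2^{i+1})\,r\min\{2^i/r,\,r/2^i\}$. So
$\Omega$ is a modulus with $\Omega(r)/r\to0$. The term with
$2^i\le r<2^{i+1}$ shows that $\Omega(r)\ge\omega(r)r$.

Let $\zeta(r)$ be the maximum of $-(v-v')\cdot(x-x')-\Omega(|x-x'|)$ over pairs
in $G_0$ with $|p-p'|\le r$. By compactness, $\zeta$ is bounded by some
$\bar\zeta>0$ and tends to $0$ with $r$. Choose $\rho_j\downarrow0$ with
$\zeta(\rho_j)\le2^{-j}\bar\zeta$ and put
$$
 \Xi(r)=4\bar\zeta\sum_{j\ge1}2^{-j}\big(1-e^{-r^2/\rho_j^2}\big).
$$
The first term with $\rho_j\le r$ shows that $\Xi(r)\ge\zeta(r)$. Hence $G_0$
satisfies (\ref{joint}).

Write $\xi=(x,p)$ and $\Delta(\xi,\xi')=\Omega(|x-x'|)+\Xi(|p-p'|)$. For any
points $\xi,\xi_1,\dots,\xi_l$ and weights $\alpha_i\ge0$ adding up to $1$, we
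have
\begin{equation}\label{neg}
 \tfrac12\sum\nolimits_{i,j}\alpha_i\alpha_j\Delta(\xi_i,\xi_j)\ \le\
 \sum\nolimits_i\alpha_i\Delta(\xi,\xi_i).
\end{equation}
Indeed, $\Delta$ is a nonnegative combination of kernels $1-\Gamma$ with
$\Gamma$ Gaussian. For each of those, (\ref{neg}) says that the
positive-semidefinite kernel $\Gamma$ is nonnegative on the coefficient vector
$(-1,\alpha_1,\dots,\alpha_l)$.

By Zorn's lemma, take $G\supset G_0$ maximal among the subsets of
$\R^n\times\R^d\times\frac12\B$ that satisfy (\ref{joint}). Maximality makes $G$
closed and makes its values convex. To see that the value at a given $\xi$ is
nonempty, consider finitely many $(\xi_i,v_i)\in G$. For weights $\alpha_i$ and
$v=\sum_i\alpha_iv_i$, (\ref{joint}) and (\ref{neg}) give
$$
 \sum\nolimits_i\alpha_i(v-v_i)\cdot(x-x_i)
 =\tfrac12\sum\nolimits_{i,j}\alpha_i\alpha_j(v_i-v_j)\cdot(x_i-x_j)
 \ \ge\ -\sum\nolimits_i\alpha_i\Delta(\xi,\xi_i).
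$$
By the minimax theorem, a single $v\in\frac12\B$ satisfies
$(v-v_i)\cdot(x-x_i)\ge-\Delta(\xi,\xi_i)$ for every $i$. By compactness of
$\frac12\B$, some $v$ does this for all points of $G$. Then $(\xi,v)\in G$ by
maximality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{ext} to $G_0=\mathcal W\cap\gph T$. The resulting $G$ is
the graph of a mapping that is submonotone around $\bar z$, and by Theorem
\ref{global} that mapping is crypto-continuous over $p$. Under (a), $G$ agrees
with $\gph T$ near $\bar z$, so (c) holds. Obviously (c) implies (b).

Now assume (b). Let $T'$ be submonotone around $\bar z$, with graph including
$\gph T$ near $\bar z$. Perform the same construction for $T'$, getting an
$(n+d)$-dimensional manifold $G'$ with $\gph T\subset\gph T'\subset G'$ near
$\bar z$. A small open neighborhood of $\bar z$ in $\gph T$ is a manifold of
the same dimension inside $G'$. By invariance of domain it is open in $G'$. The
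three sets therefore agree near $\bar z$, which is (a). The set $G$ of the
first paragraph furnishes the final assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{stab}]
In (a), the projection $(x,p,v)\mapsto(v,p)$ is continuous and one-to-one on a
neighborhood of $\bar z$ in the manifold $\gph T$. By invariance of domain it
is a homeomorphism onto a neighborhood of $(\bar v,\bar p)$. For (b), we use
\cite[Theorem 2.3]{BR}: a crypto-continuous mapping has a single-valued
Lipschitz continuous localization if and only if its strict graphical
derivative takes $0$ to $\{0\}$. The graph of $S$ is that of $T$ with the
coordinates permuted, so for $S$ this condition is (\ref{crit}).
\end{proof}

Even without maximality, the two results above embed every compact submonotone
subset of $\R^n\times\R^n$ in $\R^n$. Here is an application. McCann, Pass and
Warren \cite{MPW} used Minty's coordinates to place optimal transportation
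plans locally in $n$-dimensional Lipschitz manifolds, when the cost is
$\mathcal C^2$ with nonsingular mixed Hessian. A topological counterpart holds
without second derivatives.

\begin{corollary}[optimal transportation with $\mathcal C^1$ costs]
Let $c$ be a $\mathcal C^1$ function on $\R^n\times\R^n$ such that
$y\mapsto\nabla_xc(x,y)$ is one-to-one for each $x$. Let $Z$ be a compact set
with
$$
 c(x,y)+c(x',y')\le c(x',y)+c(x,y')\qquad\text{for }(x,y),(x',y')\in Z,
$$
as holds for the support of an optimal plan between compactly supported
measures. Then $Z$ is homeomorphic to a subset of $\R^n$.
\end{corollary}

\begin{proof}
The mapping $(x,y)\mapsto(x,-\nabla_xc(x,y))$ is a homeomorphism of $Z$ onto a
compact set $G_0$. Expanding $c(x',y)-c(x,y)$ and $c(x,y')-c(x',y')$ to first
order shows that $G_0$ satisfies (\ref{sub}). Apply Proposition \ref{ext} and
Theorem \ref{global} with $d=0$.
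\end{proof}

\section{Specializing to subgradient mappings}

For subgradient mappings, maximality can be verified by a minimization
argument.

\begin{theorem}[maximality of submonotone subgradient mappings]\label{maxl}
Let $\phi:\R^n\times\R^d\to(-\infty,\infty]$ be lower semicontinuous, and let
$\bar v$ be a regular subgradient of $\phi(\cdot,\bar p)$ at $\bar x$. Suppose
that $\partial_x\phi$ is submonotone around $\bar z=(\bar x,\bar p,\bar v)$, and
that
\begin{equation}\label{epi}
 \text{for every sequence }p_k\to\bar p\text{ there are }\hat x_k\to\bar x
 \text{ with }\phi(\hat x_k,p_k)\to\phi(\bar x,\bar p).
\end{equation}
Then $\partial_x\phi$ is maximal at $\bar z$, hence crypto-continuous over $p$
there.
\end{theorem}

\begin{proof}
Normalize to $\bar x=0$, $\bar v=0$ and $\phi(0,\bar p)=0$. Let $T'$ satisfy
(\ref{sub}) with modulus $\omega$ on a neighborhood $\mathcal W$ of $\bar z$ in
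which $\gph\partial_x\phi\subset\gph T'$. Choose $\gamma>0$ and then $r>0$ so
small that $\mathcal W$ contains all $(y,p,v)$ with $|y|\le r$,
$|p-\bar p|\le r$, $|v|\le2\gamma$, and that
$$
 \omega(2r)<\gamma,\qquad\phi(y,\bar p)\ge-\tfrac14\gamma|y|\ \text{ for }
 |y|\le r .
$$
Define $\psi$ on $[0,2r]$ by $\psi(0)=0$ and
$\psi'(\rho)=\min\{\gamma,\ \omega(\rho)+2\gamma\rho/r\}$. Then $\psi'(0)=0$,
$\psi'>\omega$ on $(0,2r]$, and $\psi(r)\ge\frac12\gamma r$.

Let $(x_k,p_k,v_k)\to\bar z$ in $\gph T'$. We must show that
$v_k\in\partial_x\phi(x_k,p_k)$ for large $k$. Let $y_k$ minimize
$$
 \phi(y,p_k)-v_k\cdot y+\psi(|y-x_k|)\qquad\text{over }|y|\le r .
$$
By (\ref{epi}), the minimum values have upper limit at most $0$. If $|y_k|=r$
along a subsequence, lower semicontinuity would make their lower limit along it
at least $\frac14\gamma r$. So $|y_k|<r$ for large $k$, and then
$$
 v_k'=v_k-\psi'(|y_k-x_k|)\,\frac{y_k-x_k}{|y_k-x_k|}\ \in\
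 \partial_x\phi(y_k,p_k),
$$
with $v_k'=v_k$ if $y_k=x_k$. The point $(y_k,p_k,v_k')$ lies in $\mathcal W$,
hence in $\gph T'$. If $y_k\ne x_k$, it violates (\ref{sub}) when paired with
$(x_k,p_k,v_k)$, because $\psi'>\omega$. Therefore $y_k=x_k$ and $v_k'=v_k$.
\end{proof}

\begin{corollary}[first-order replacement for prox-regularity]\label{first}
Let $f$ be closed and proper on $\R^n$, and let $\bar v\in\partial f(\bar x)$.
Suppose there is a modulus $\omega$ such that
\begin{equation}\label{lower}
 f(x')\ \ge\ f(x)+v\cdot(x'-x)-\omega(|x'-x|)\,|x'-x|
\end{equation}
for all $x'$ near $\bar x$ and all $(x,v)\in\gph\partial f$ near
$(\bar x,\bar v)$. Then $\partial f$ is crypto-continuous at $(\bar x,\bar v)$.
\end{corollary}

\begin{proof}
Adding two instances of (\ref{lower}) gives (\ref{sub}). By lower
semicontinuity, (\ref{lower}) passes to limits of pairs $(x,v)$. It then forces
$f(x)$ to be finite and $v$ to be a regular subgradient at $x$. So the graph is
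locally closed, and Theorem \ref{maxl} applies with $d=0$.
\end{proof}

Continuous prox-regularity corresponds to a linear modulus in (\ref{lower}).
Applied to a function $\phi$ of $(x,u)$ jointly, the corollary shows that the
primal-dual mapping
$\bar M(v,u)=\{(x,y)\mid(v,y)\in\partial\phi(x,u)\}$ of \cite{BR} is
crypto-continuous under any modulus. The condition
$$
 (0,y')\in D_*[\partial\phi](\bar x,\bar u\,|\,\bar v,\bar y)(x',0)
 \quad\Longrightarrow\quad(x',y')=(0,0)
$$
of \cite[Theorem 3.1]{BR} therefore remains necessary and sufficient, in this
generality, for $\bar M$ to have a single-valued Lipschitz continuous
localization.

\begin{proof}[Proof of Theorem \ref{comp}]
We check the assumptions of Theorem \ref{maxl}. In the convex case, (\ref{cq})
persists at nearby $(x,p)\in\dom\phi$. Also, for $(x,p)$ near
$(\bar x,\bar p)$, the vectors $y\in\partial g(F(x,p))$ stay bounded as long as
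$\nabla_xF(x,p)^*y$ does. If either claim failed, a limit of the vectors
$y/|y|$ would violate (\ref{cq}). In the lower-$\mathcal C^1$ case, $g$ is
locally Lipschitz continuous and regular \cite[10.31]{VA}, so $\partial g$ is
locally bounded. Either way the chain rule \cite[10.6]{VA} gives, near
$(\bar x,\bar p)$,
$$
 \partial_x\phi(x,p)=\nabla_xf_0(x,p)+\nabla_xF(x,p)^*\,\partial g(F(x,p)),
$$
and all these subgradients are regular.

Boundedness of the multipliers $y$ and closedness of $\gph\partial g$ make
$\gph\partial_x\phi$ locally closed. For two nearby points of that graph with
the same $p$ and multipliers $y,y'$, uniform continuity of the derivatives
gives
$$
 (v-v')\cdot(x-x')=(y-y')\cdot\big(F(x,p)-F(x',p)\big)+o(|x-x'|),
$$
with the error uniform. The first term on the right is nonnegative if $g$ is
convex. If $g$ is lower-$\mathcal C^1$, it is bounded below by a uniform
$o(|x-x'|)$, by Spingarn's theorem. So $\partial_x\phi$ is submonotone around
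$(\bar x,\bar p,\bar v)$.

Condition (\ref{epi}) is trivial when $g$ is continuous. For convex $g$ we use
Robinson's stability theorem \cite[Theorem 2.87]{BS}. In finite dimensions it
says the following. Let $\Phi(z,p)$ and $\nabla_z\Phi(z,p)$ be continuous, let
$D$ be closed and convex with $\Phi(z_0,\bar p)\in D$, and suppose that no
nonzero normal to $D$ at $\Phi(z_0,\bar p)$ is annihilated by
$\nabla_z\Phi(z_0,\bar p)^*$. Then the distance from $z_0$ to
$\{z\mid\Phi(z,p)\in D\}$ is $O(\dist(\Phi(z_0,p),D))$ as $p\to\bar p$.

Take $z=(x,\alpha)$, $\Phi(z,p)=(F(x,p),\alpha)$, $D=\epi g$ and
$z_0=(\bar x,g(F(\bar x,\bar p)))$. The condition on normals is then
(\ref{cq}). We obtain $\hat x_k\to\bar x$ with
$\limsup_kg(F(\hat x_k,p_k))\le g(F(\bar x,\bar p))$, and lower semicontinuity
gives (\ref{epi}).
\end{proof}

\begin{example}[nonlinear programming with $\mathcal C^1$ data]
Let $f_0,\dots,f_m$ be $\mathcal C^1$ on $\R^n$. Consider minimizing
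$f_0(x)-v\cdot x$ subject to $f_i(x)+u_i\le0$ for $i=1,\dots,l$ and
$f_i(x)+u_i=0$ for $i=l+1,\dots,m$. Here {\rm(\ref{cq})} is the
Mangasarian--Fromovitz condition. Wherever it holds, the triples $(x,u,v)$ for
which $x$ satisfies the Karush--Kuhn--Tucker conditions with some multiplier
vector form an $(n+m)$-dimensional topological manifold, and $u$ can be taken
as $m$ of the coordinates. If such $x$ are locally unique, they therefore exist
for all nearby $(v,u)$ and depend continuously on $(v,u)$.
\end{example}

\begin{proof}[Proof of Theorem \ref{conv}]
Theorem \ref{comp} shows that (a) implies (b), and (b) includes (c). Assume
(c). For any $e,u\in\R^m$, the function $h(x)=g(u+xe)$ on $\R$ then has
$\gph\partial h$ a one-dimensional manifold without boundary. We first draw two
conclusions about such $h$.

The derivative $h'$, taken where it exists, has one-sided limits at every
point. Otherwise there would be $x_0$, numbers $a<b$, and pairs $x<x'$ on one
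side of $x_0$ and arbitrarily close to it, with $h'(x)<a$ and $h'(x')>b$. For
each $c\in[a,b]$, the function $y\mapsto h(y)-cy$ has an interior minimizer on
$[x,x']$, at which $c$ is a subgradient of $h$. So the segment
$\{x_0\}\times(a,b)$ would lie in $\gph\partial h$ without being open in it,
contrary to invariance of domain.

It follows that $h$ has one-sided derivatives $h'_-$ and $h'_+$, and that
$\partial h$ is single-valued off a countable set. Moreover $h'_-\le h'_+$
everywhere. Indeed, if $h'_-(x_0)>h'_+(x_0)$, then all other points of the
graph near $(x_0,h'_+(x_0))$ have $x>x_0$. The two halves of an arc through that
point would give two subgradients at every point of an interval. Thus
$\partial h=[h'_-,h'_+]$. Consequently $\partial h$ maps intervals onto
intervals, and each difference quotient of $h$ is a subgradient at an
intermediate point.

Now suppose that $g$ is not lower-$\mathcal C^1$. Then there are $\eps>0$,
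points of differentiability $u_k\to\bar u$, unit vectors $e_k\to e$ and numbers
$r_k\downarrow0$ with
$$
 g(u_k+r_ke_k)<g(u_k)+r_k\big(\nabla g(u_k)\cdot e_k-\eps\big).
$$
For otherwise (\ref{lower}) would hold locally for the gradients of $g$, hence
for its Clarke subgradients, and Spingarn's theorem would apply. Let
$h_k(x)=g(u_k+xe)$ and $h(x)=g(\bar u+xe)$. By Lipschitz continuity, after
passing to a subsequence there are $x_k\in(0,r_k)$ such that
$$
 \partial h_k(x_k)=\{a_k\},\qquad a_k\to a,\qquad h_k'(0)\to b\ge a+\eps .
$$
Put $x_k'=(r_k+|u_k-\bar u|)^{1/2}$. The difference quotient of $h_k$ over
$[x_k,x_k']$ tends to $h'_+(0)$. Hence $h_k$ has subgradients tending to
$h'_+(0)$ at points of $(x_k,x_k')$.

Let $G=\gph\partial_x\phi$ for $\phi(x,u)=g(u+xe)$, and let $I$ be the smallest
interval containing $a$, $b$ and $h'_+(0)$. By the intermediate value property,
$(0,\bar u,c)$ lies in the closure of $G$ for every $c\in I$. Being locally
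compact, $G$ is open in its closure. So $I\cap\partial h(0)$ is open in $I$, as
well as closed and nonempty. Therefore $I\subset\partial h(0)$, and
$a<b\le h'_+(0)$.

Fix $c\in(a,b)$. For large $k$, $c$ is a subgradient of $h_k$ at some
$y_k\in[0,x_k)$ and at some $y_k'\in(x_k,x_k')$. Both $(y_k,u_k,c)$ and
$(y_k',u_k,c)$ converge to $(0,\bar u,c)\in G$. By crypto-continuity over $u$,
they can be joined within $G\cap\{u=u_k\}$ by arcs that shrink to that point.
But each such arc has to pass through $(x_k,u_k,a_k)$, and $a_k\to a\ne c$. This
contradiction proves (a).
\end{proof}

We end with a consequence for the set of kinks. For lower-$\mathcal C^2$
functions, Albano and Cannarsa \cite{AC} showed that singularities propagate
along Lipschitz arcs under the condition below, and general moduli were studied
by Albano \cite{Albano}. The manifold structure yields continuous arcs for every
modulus.

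\begin{corollary}[propagation of singularities]
Let $f$ be lower-$\mathcal C^1$ on $\R^n$. Suppose that some boundary point
$\bar v$ of $\partial f(\bar x)$ is not a limit of gradients $\nabla f(x_k)$
with $x_k\to\bar x$. Then there is an arc starting at $\bar x$ at no point of
which $f$ is differentiable.
\end{corollary}

\begin{proof}
By Theorem \ref{comp}, $(\bar x,\bar v)$ has a neighborhood $O$ in
$\gph\partial f$ that is homeomorphic to $\R^n$ and contains no pair
$(x,\nabla f(x))$. Regularity gives $\partial f(x)=\{\nabla f(x)\}$ wherever $f$
is differentiable. So the projection of $O$ onto the $x$ component is a
path-connected set of points of nondifferentiability. It is not just
$\{\bar x\}$, for then invariance of domain would put $\bar v$ in the interior
of $\partial f(\bar x)$.
\end{proof}

\end{document}
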